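# Machine maintenance with imperfect interventions and monotone costs: conditions for indexability and exact Whittle indices

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the discounted restless bandit model of preventive maintenance in which an intervention moves a machine to a random earlier state of wear, with a law that depends on the current state. The indexability theorem of Ruiz-Hernández, Pinar-Pérez and Delgado-Gómez for this model rests on an approximation. We show that its conclusion can fail even when interventions are almost perfect.

We then prove an exact theorem for two classes of repair laws. The machine wears one state at a time and has non-decreasing failure probabilities and bounded monotone costs. A further cost condition is automatic without failures, and otherwise holds when failures are sufficiently expensive. For memoryless repair laws, which include those used in the experiments of that work, the wear probabilities are arbitrary. Kijima-type laws are covered under additional monotonicity conditions. Optimal policies need not be of threshold type, and marginal workloads may be negative. We also obtain exact indices and show that our bound on the failure cost is asymptotically sharp.

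## 1. Introduction

Preventive maintenance seldom removes all the wear in a piece of equipment. What remains usually depends on how worn the equipment was when the work began. Postponing an intervention therefore has two effects on a maintenance crew. It releases the crew today, but it may leave the machine in a worse condition afterwards and so bring the next visit forward.

When a few repairmen serve many machines, a standard approach is to rank the machines by their Whittle indices [15]. The index of a state is the charge for intervention at which the manager stops requesting maintenance in that state. It is well defined if the machine is *indexable*: raising the charge must never turn a decision to operate into a decision to intervene. The second effect above threatens this property, because an early intervention can be a way of avoiding future charges.

Ruiz-Hernández et al. [14, Theorem 1] state that a machine with imperfect interventions is indexable, that its index solves an equation involving a Gittins index, and that the two indices order the states alike. Their argument assigns the same continuation cost to an immediate and to a postponed intervention, on the strength of an approximate assumption.

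In this article we remove the approximation, for machines that wear one state at a time and have non-decreasing failure probabilities. Our contributions are the following.

- **Indexability.** Theorem 1 proves indexability, with a unique indifference charge in every state, under a monotone cost assumption and either of two conditions on the repair law. The second condition carries an extra cost restriction. In particular, memoryless repairs give indexability for all wear probabilities and discount factors, provided that running costs strictly increase, intervention costs do not decrease, and failures are absent or sufficiently expensive.
- **Exact indices.** Under the same hypotheses, Theorem 2 characterises when the index strictly increases with wear and gives it in closed form in that case. For memoryless repairs on $n+1$ states, all indices can be computed in $O(n^2)$ operations, whether or not they are monotone.
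- **Limits.** The conclusions of [14, Theorem 1] fail in general, and our bound on the failure cost cannot be reduced by any constant factor.

## 2. Literature Review

Index policies for machine maintenance were developed by Glazebrook et al. [7, 8] for interventions that restore a fixed state. Abbou and Makis [1] study group maintenance, and Demirci et al. [5] study capacitated condition-based maintenance. Niño-Mora [11] reviews the wider field. Models in which a repair removes only part of the accumulated age go back at least to Kijima [9].

Among general results, Akbarzadeh and Mahajan [3, Proposition 2] prove indexability when the outcome of an intervention is independent of the current state, and when the discount factor $\beta$ is below $1/2$. The other two conditions in that proposition bound certain differences between transition rows by $(1-\beta)^2/\beta$ and $(1-\beta)/\beta$. Both bounds vanish as $\beta\to1$. Akbarzadeh et al. [2] allow imperfect repairs under a condition which requires the difference between the active and passive tail probabilities to be monotone in the state. Our model does not generally have this property.

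A second line of work relies on the sign of marginal workloads. The partial conservation laws of Niño-Mora [10] require them to be positive over a family of policies; see [12] for a recent treatment of threshold policies. For average costs, Ayesta et al. [4] combine threshold optimality with monotone resource usage. The machine in Section 6.1 satisfies our hypotheses, although its optimal policy is not always a threshold and one of its optimal policies has a negative marginal workload. Finally, Gast et al. [6] test a given $n$-state bandit for indexability and compute its indices in $O(n^{2.5286})$ operations.

Our approach is to establish a positive marginal workload only where both actions are optimal. Section 3 formulates the problem, Section 4 proves indexability and Section 5 derives the indices. Section 6 presents examples, and Section 7 concludes.

## 3. The Maintenance Problem with Imperfect Interventions

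A manager assigns a limited number of repairmen to independently evolving machines in order to minimise expected discounted cost. Whittle's relaxation replaces the capacity constraint by a charge $W$ per intervention. This separates the machines, so we consider only one of them.

### 3.1 Mathematical Formulation

The state space is $S=\{0,\dots,n\}$ or $S=\mathbb N$, where $0$ is the as-good-as-new state. The discount factor is $\beta\in(0,1)$. A period of operation in state $x$ costs $K(x)$, including the expected cost of failure. An intervention takes one period and costs $C(x)+W$. Both $K$ and $C$ are bounded. The transition matrices are $P^0$ under operation and $P^1$ under intervention, and we write $P^af(x)=\sum_yP^a(x,y)f(y)$.

**Assumption 1 (Wear and failures).** Under operation, the machine moves from $x$ to $x+1$ with probability $p_x$, fails and is returned to $0$ with probability $q_x$, and otherwise stays in $x$. The sequence $q_x$ is non-decreasing. We have $p_x>0$, except that $p_n=0$ when $S$ is finite.

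**Assumption 2 (Interventions).** $P^1(0,0)=1$. For $x\ge1$, the law $P^1(x,\cdot)$ is supported on $\{0,\dots,x-1\}$ and is stochastically non-decreasing in $x$.

Define
$$
\lambda_x=1-\beta+\beta q_x,\qquad \delta_x=\frac{\beta p_x}{\lambda_x+\beta p_x}\le\beta,\qquad k_g(x)=\frac{K(x)-g}{\lambda_x}.
$$
Thus $k_g(x)$ is the discounted cost, in excess of $g$ per period, of operating in state $x$ without further wear until the next failure. Terms multiplied by $\delta_n=0$ are omitted throughout.

**Assumption 3 (Monotone costs).** $C$ is non-decreasing. There is a constant $g_0$ such that $k_{g_0}$ is strictly increasing and
$$
(1-\beta)k_{g_0}(x)\ge C(x)-C(0),\qquad x\in S .
$$

Without failures, this just says that $K$ is strictly increasing and $C$ is non-decreasing, since $g_0$ can be taken very negative. In general it implies $K\ge g_0$. Moreover, $k_g=k_{g_0}-(g-g_0)/\lambda$, so
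$$
k_g-k_{g_0}\ \text{ is non-decreasing for every } g\ge g_0. \tag{1}
$$

Let $V(x,W)$ be the optimal cost of the $W$-charge problem. The advantage of intervening is
$$
\Delta(x,W)=K(x)+\beta P^0V(x,W)-C(x)-W-\beta P^1V(x,W). \tag{2}
$$

**Definition (Indexability and $W$-index).** The machine is indexable if the operation set $\Pi(W)=\{x:\Delta(x,W)\le0\}$ increases with $W$. Its index is then $W(x)=\inf\{W:x\in\Pi(W)\}$.

We identify a stationary policy with its intervention set $A\subseteq S$. Its cost $V^A(x,W)$ is affine in $W$, with slope $N^A(x)$, the expected discounted number of interventions. Define $\Delta^A$ by using $V^A$ in (2). The slope of $\Delta^A(x,\cdot)$ is $-w^A(x)$, where
$$
w^A(x)=1+\beta P^1N^A(x)-\beta P^0N^A(x)
$$
is the marginal workload of [10].

By *optimal* we mean optimal from every state. By standard dynamic programming [13], an optimal stationary policy exists, and $A$ is optimal at $W$ if and only if $\Delta^A(\cdot,W)\ge0$ on $A$ and $\Delta^A(\cdot,W)\le0$ off $A$.

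Subtracting the evaluation equations of $A^+=A\cup\{x\}$ and $A^-=A\setminus\{x\}$ gives
$$
N^{A^+}(x)-N^{A^-}(x)=\gamma^-w^{A^+}(x)=\gamma^+w^{A^-}(x), \tag{3}
$$
where $\gamma^\pm\ge1$ is the expected discounted number of visits to $x$, starting from $x$, under $A^\pm$. Hence the sign of $w^A(x)$ does not depend on whether $x\in A$.

It is convenient to measure costs relative to a new machine. Given $A$ and $W$, put $g=(1-\beta)V^A(0,W)$ and $h=V^A(\cdot,W)-V^A(0,W)$. After subtracting $V^A(0,W)$, the costs of operating and of intervening in $y$, and following $A$ afterwards, are
$$
\begin{aligned}
O(y)&=h(y)+(\lambda_y+\beta p_y)\big[(1-\delta_y)k_g(y)+\delta_yh(y+1)-h(y)\big],\\
I(y)&=C(y)+W-g+\beta P^1h(y).
\end{aligned} \tag{4}
$$
We have $h=I$ on $A$, $h=O$ off $A$, and $\Delta^A=O-I$.

## 4. Indices and Indexability Analysis

Assumptions 1–3 hold throughout this section. We attach to each policy and state a *neutral charge*, and show that indifference between the two actions in a worn state can occur only above it. We then show that intervention is strictly preferable at the neutral charge. The two facts together determine the sign of the marginal workload.

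### 4.1 Intervening immediately: the neutral charge

Fix $A$, write $g(W)=(1-\beta)V^A(0,W)$, and define
$$
\xi_x(W)=C(x)+W-g(W)-(1-\beta)k_{g(W)}(x).
$$
The slope $\nu$ of $g(\cdot)$ lies in $[0,1]$. Hence $\xi_x$ is affine with slope $1-\nu\beta q_x/\lambda_x>0$. Its unique zero $\omega_x$ is the *neutral charge* of $x$ under $A$.

**Lemma 1.** *We have $g(\omega_x)\ge g_0$. If $(1-\beta)k_{g_0}-C$ is non-decreasing, then $\omega_x$ is non-decreasing in $x$.*

**Proof.** The number $g=g(\omega_x)$ is an average of one-period costs, so $g\ge\min\{g_0,C(0)+\omega_x\}$. If $g<g_0$, then $g\ge C(0)+\omega_x$, and
$$
0=\xi_x(\omega_x)\le C(x)-C(0)-(1-\beta)k_g(x)<C(x)-C(0)-(1-\beta)k_{g_0}(x)\le0 .
$$
This contradiction proves the first claim.

Under the additional hypothesis, $(1-\beta)k_g-C$ is non-decreasing by (1). For $y<x$ this gives $\xi_y(\omega_x)\ge\xi_x(\omega_x)=0$, and so $\omega_y\le\omega_x$. ∎

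**Lemma 2.**

*(a) If $W<g_0-C(0)$, then $\Delta(x,W)>0$ for every $x$.*

*(b) Suppose that $x\ge1$, $\Delta(x,W)=0$, and $A$ is optimal at $W$. Then $W>\omega_x$. Moreover, $0\notin A$ or $C(0)<C(x)$.*

**Proof.** (a) Under the policy $A=S$ we have $g=C(0)+W<g_0$, and $h$ is the discounted sum of $C-C(0)$ along the chain $P^1$. By Assumptions 2 and 3, $h$ is non-decreasing and
$$
h(y)\le\frac{C(y)-C(0)}{1-\beta}\le k_{g_0}(y)<k_g(y).
$$
Thus $O>h=I$ in (4). The policy $S$ is therefore optimal, and $\Delta>0$.

(b) By (a), $W\ge g_0-C(0)$. All one-period costs are then at least $g_0$, so $g\ge g_0$, and $k=k_g$ is strictly increasing. By optimality and (4),
$$
h(y)=\min\{(1-\delta_y)k(y)+\delta_yh(y+1),\ I(y)\}. \tag{5}
$$

We first show that $h$ is non-decreasing. Let $\eta=\sup_{y\le z}(h(y)-h(z))$, which is finite and non-negative. A monotone coupling of the repair laws gives $I(y)\le I(j)+\beta\eta$ whenever $y\le j$.

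Fix $y\le z$, and let $j$ be the first element of $A$ with $j\ge z$. Iterating (5) expresses $h(z)$ as a convex combination of $I(j)$ and the values $k(i)$, $z\le i<j$. If there is no such $j$, only the values $k(i)$, $i\ge z$, appear. So at least one of two cases occurs.

- If $h(z)\ge I(j)$, then $h(y)\le I(y)\le h(z)+\beta\eta$.
- If $h(z)\ge k(z)$, then (5) bounds $h(y)$ by a convex combination of $h(z)$ and the values $k(i)$, $y\le i<z$. Hence $h(y)\le h(z)$.

It follows that $\eta\le\beta\eta$, so $\eta=0$.

Since operation is optimal in $x$, monotonicity and (5) give $h(x)\ge k(x)$. Consequently
$$
h(x-1)\le(1-\delta_{x-1})k(x-1)+\delta_{x-1}h(x)<h(x),
$$
and so $P^1h(x)<h(x)$. From $h(x)=I(x)$ we obtain
$$
C(x)+W-g>(1-\beta)h(x)\ge(1-\beta)k(x).
$$
This says that $\xi_x(W)>0$, that is, $W>\omega_x$.

Finally, suppose that $0\in A$ and $C(0)=C(x)$. Intervening forever from $x$ then costs $V(0,W)$. This contradicts $h(x)>h(x-1)\ge0$. ∎

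### 4.2 Postponing the intervention

Fix a policy $A$ and a state $x\in A$. Evaluate $g$ and $h$ at the neutral charge $\omega_x$, and put
$$
u(y)=k_g(x)-h(y),\qquad \rho^0(y)=(1-\delta_y)\big(k_g(x)-k_g(y)\big),\qquad \rho^1(y)=C(x)-C(y).
$$
Using $\xi_x(\omega_x)=0$ in (4), we find that the bounded function $u$ satisfies
$$
u(y)=\begin{cases}\rho^0(y)+\delta_yu(y+1),&y\notin A,\\ \rho^1(y)+\beta P^1u(y),&y\in A,\end{cases} \tag{6}
$$
and
$$
u(y)-\delta_yu(y+1)=\rho^0(y)+\frac{\Delta^A(y,\omega_x)}{\lambda_y+\beta p_y},\qquad y\in A. \tag{7}
$$

By Lemma 1 and (1), both $\rho^0$ and $\rho^1$ are non-negative below $x$, zero at $x$, and non-positive above $x$. In addition, $\rho^0>0$ below $x$. In particular, $\Delta^A(x,\omega_x)$ has the sign of $u(x)-\delta_xu(x+1)$.

We give two conditions which control this sign. The first compares an immediate intervention in $x$ with operating until $x+1$ and then intervening until the state is below $x$.

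**Condition L (Landing).** Whenever $y<x$ and $x+1\in S$,
$$
\delta_x\big[P^1(x+1,y)+\beta P^1(x+1,x)P^1(x,y)\big]\le P^1(x,y).
$$

**Lemma 3.** *Suppose that Condition L holds, $x\in A$ and $x\ge1$. If $0\notin A$ or $C(0)<C(x)$, then $\Delta^A(x,\omega_x)>0$.*

**Proof.** Since $x\in A$, equations (6) on $\{0,\dots,x\}$ form a closed contracting system with non-negative data. Hence $u\ge0$ there.

In fact $u>0$ there. For $y\notin A$ we have $u(y)\ge\rho^0(y)>0$. If $0\in A$, then $u(0)=\rho^1(0)/(1-\beta)>0$. For the remaining $y\in A$, positivity follows by induction from $u(y)\ge\beta P^1u(y)$.

Let $\bar u=u$ on $\{0,\dots,x\}$, and define $\bar u(j)=\beta P^1\bar u(j)$ recursively for $j>x$. The function $\bar u$ is bounded and positive. The same equation holds at $j=x$, because $\rho^1(x)=0$. For $j\ge x$ with $j+1\in S$,
$$
\delta_j\bar u(j+1)=\beta\delta_j\sum_{y<j}\big[P^1(j+1,y)+\beta P^1(j+1,j)P^1(j,y)\big]\bar u(y)<\beta P^1\bar u(j)=\bar u(j).
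$$
The inequality is strict because the left sides in Condition L sum to at most $\delta_j<1$, while the right sides sum to $1$. At $j=n$, the inequality $\delta_j\bar u(j+1)<\bar u(j)$ is trivial.

Now let $f=u-\bar u$, which vanishes on $\{0,\dots,x\}$. Above $x$ the rewards in (6) are non-positive, so $f(y)\le\delta_yf(y+1)$ off $A$ and $f(y)\le\beta P^1f(y)$ on $A$. Thus $\sup f^+\le\beta\sup f^+$, and $u\le\bar u$. Therefore $\delta_xu(x+1)<u(x)$, and (7) completes the proof. ∎

For the second condition, define
$$
\varphi(x)=\prod_{i<x}\delta_i^{-1},\qquad b(x)=\varphi(x)-\beta P^1\varphi(x)>0,\qquad T(x,i)=\frac{\beta}{b(x)}\sum_{y\le i}P^1(x,y)\varphi(y).
$$

**Condition T (Time in better states).** $T(x+1,i)\le T(x,i)$ whenever $i<x$ and $x+1\in S$.

To interpret this, consider a new machine that is maintained whenever it reaches $x$. Up to a factor independent of $x$, $T(x,i)$ is the discounted time it spends in $i$ after its first intervention and before its first failure.

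**Lemma 4.** *Suppose that Condition T holds, $x\in A$, and $\Delta^A(y,\omega_x)\ge0$ for all $y\in A$ with $y<x$. Then $\Delta^A(x,\omega_x)\ge0$, with strict inequality if $x\ge1$.*

**Proof.** Put $\alpha_i=(u(i)-\delta_iu(i+1))/\varphi(i)$. By (6) and (7), $\alpha_i>0$ for $i<x$. We must determine the sign of $\alpha_x$.

For $y\le j$ we have $u(y)/\varphi(y)=u(j)/\varphi(j)+\sum_{y\le i<j}\alpha_i$. Substitution into $P^1u(j)$ gives
$$
\beta P^1u(j)-u(j)=b(j)\Big[\sum_{i<j}\alpha_iT(j,i)-\frac{u(j)}{\varphi(j)}\Big]. \tag{8}
$$
At $j=x$ the left side is zero. Hence
$$
\sigma:=\frac{u(x)}{\varphi(x)}=\sum_{i<x}\alpha_iT(x,i)\ge0,
$$
and $\sigma>0$ if $x\ge1$. If $A$ has no element above $x$, then $u\le0$ above $x$ by (6). In that case $\alpha_x\ge\sigma$, as required.

Otherwise, let $z$ be the next element of $A$. Then $\alpha_i\le0$ for $x<i<z$. At $j=z$, the left side of (8) equals $-\rho^1(z)\ge0$. Therefore
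$$
\sigma=\frac{u(z)}{\varphi(z)}+\sum_{x\le i<z}\alpha_i\le\sum_{i<x}\alpha_iT(z,i)+\alpha_x\big(1+T(z,x)\big).
$$
Condition T now yields
$$
\alpha_x\big(1+T(z,x)\big)\ge\sum_{i<x}\alpha_i\big(T(x,i)-T(x+1,i)\big)\ge0 .
$$

Suppose that $x\ge1$ and the last sum vanishes. Then $T(x,i)=T(x+1,i)$ for all $i<x$. Taking differences in $i$ gives $P^1(x+1,y)=cP^1(x,y)$ for $y<x$, where $c=b(x+1)/b(x)$. It follows that $P^1(x+1,x)=1-c$, and hence
$$
0=b(x+1)-cb(x)=\varphi(x+1)-\big(c+\beta(1-c)\big)\varphi(x)>0 .
$$
This contradiction shows that $\alpha_x>0$. ∎

### 4.3 $W$-Indices

**Theorem 1 (Indexability and Indices).** *Let Assumptions 1–3 hold, and suppose that either*

*(i) Condition L holds; or*

*(ii) Condition T holds and $(1-\beta)k_{g_0}-C$ is non-decreasing.*

*Then:*

*(a) The machine is indexable.*

*(b) The index $W(x)$ is the unique solution of $\Delta(x,W)=0$. Intervention in $x$ is strictly better for $W<W(x)$, and operation is strictly better for $W>W(x)$.*

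*(c) Every policy $A$ that is optimal at the charge $W(x)$ has $w^A(x)>0$.*

**Proof.** *Step 1: if $\Delta(x,W)=0$ and $A$ is optimal at $W$, then $w^A(x)>0$.*

The policy $A\cup\{x\}$ is also optimal, so by (3) we may assume $x\in A$. If $x=0$, then $N^A(0)=1/(1-\beta)$, and $w^A(0)=N^A(0)-\beta P^0N^A(0)\ge1$.

Let $x\ge1$. Lemma 2(b) gives $\omega_x<W$. We claim that
$$
\Delta^A(x,\omega_x)>0. \tag{9}
$$
In case (i), this follows from Lemmas 2(b) and 3.

In case (ii), we show by induction over $y\in A\cap\{0,\dots,x\}$ that $\Delta^A(y,\omega_y)\ge0$, strictly if $y\ge1$. Take $y'\in A$ with $y'<y$. The affine function $\Delta^A(y',\cdot)$ is non-negative at $\omega_{y'}$ by induction, and at $W$ by optimality. Lemma 1 gives $\omega_{y'}\le\omega_y\le\omega_x<W$, so it is also non-negative at $\omega_y$. Lemma 4, applied at $y$, completes the induction and proves (9).

Since $\Delta^A(x,W)=0$, we conclude that
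$$
w^A(x)=\frac{\Delta^A(x,\omega_x)}{W-\omega_x}>0 .
$$

*Step 2: $\Delta(x,\cdot)$ crosses strictly downwards at each of its zeros.*

Let $\Delta(x,W)=0$. Take $W_m\to W$ with $W_m\ne W$, and let $A_m$ be optimal at $W_m$. Along a subsequence, the sets $A_m$ converge pointwise to a set $A$.

In $t$ periods from $y$, only states up to $y+t$ can be visited. As costs are bounded and discounted, it follows that $N^{A_m}(y)\to N^A(y)$ and $V^{A_m}(y,W_m)\to V^A(y,W)$. Since $V(y,\cdot)$ is Lipschitz continuous, $A$ is optimal at $W$. Optimality of the two policies gives
$$
(W_m-W)N^{A_m}(y)\le V(y,W_m)-V(y,W)\le(W_m-W)N^A(y).
$$
By (2) and Step 1, along the subsequence,
$$
\frac{\Delta(x,W_m)}{W_m-W}\longrightarrow-w^A(x)<0 .
$$
Every sequence has such a subsequence. Hence $\Delta(x,\cdot)$ is positive just below $W$ and negative just above it.

*Step 3: conclusion.*

A continuous function with this property has at most one zero. By Lemma 2(a), $\Delta(x,W)>0$ for very negative $W$. As $W\to\infty$, $V$ stays bounded and $\Delta(x,W)\to-\infty$. There is therefore exactly one zero, which proves (a) and (b). Part (c) is Step 1. ∎

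The hypotheses are easy to check for common repair laws. Call a law *memoryless* if $P^1(0,0)=P^1(1,0)=1$ and there are $s_x\in[0,1]$ with
$$
P^1(x+1,x)=s_x,\qquad P^1(x+1,y)=(1-s_x)P^1(x,y),\qquad y<x,\ x\ge1 .
$$
Such a repair removes wear level by level and stops at level $y$ with probability $s_y$, wherever it began. Every law of the form
$$
P^1(x,y)=\frac{\pi(y)}{\sum_{z<x}\pi(z)},\qquad y<x,
$$
with positive weights $\pi$ is memoryless. The experiments in [14] use exponential weights.

Call a law satisfying Assumption 2 of *Kijima type* if its outcomes $Y_x$ can be coupled so that $Y_x\le Y_{x+1}\le Y_x+1$. Examples are:

- $\lfloor Ux\rfloor$, with any random $U\in[0,1)$, a discrete version of proportional age reduction [9];
- $(x-D)^+$, with any random integer $D\ge1$;
- the binomial law with parameters $x-1$ and $\theta$.

**Corollary 1.** *Let Assumption 1 hold, and let $K(x)=K_r(x)+q_xB$. Suppose that the running cost $K_r$ is bounded and strictly increasing, and that $C$ is bounded and non-decreasing. Suppose also that either $q\equiv0$ or the failure cost satisfies*
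$$
B\ge\frac{\beta}{1-\beta}\big(\operatorname{osc}K_r+\operatorname{osc}C\big), \tag{10}
$$
*where $\operatorname{osc}f=\sup f-\inf f$. Then Theorem 1 applies in each of the following cases.*

*(a) The repair law is memoryless. The wear probabilities are arbitrary.*

*(b) The repair law is of Kijima type and $p_x/\lambda_x$ is non-increasing, as it is for constant wear probabilities. In addition, either $C$ is constant, or $q\equiv0$ and $K-C$ is non-decreasing.*

**Proof.** Take $g_0=K_r(0)-\operatorname{osc}C$, and put $t_x=\beta q_x/\lambda_x\in[0,1)$, which is non-decreasing. Then
$$
(1-\beta)k_{g_0}(x)=(1-t_x)\big(K_r(x)-g_0\big)+t_x\frac{(1-\beta)B}{\beta}.
$$
Either $t\equiv0$, or (10) gives $(1-\beta)B/\beta\ge K_r-g_0$. In both cases the expression is strictly increasing and at least $\operatorname{osc}C$. Thus Assumption 3 holds.

(a) A memoryless law satisfies Assumption 2. The left side of Condition L equals $\delta_x(1-s_x+\beta s_x)P^1(x,y)\le P^1(x,y)$.

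(b) Here $\delta_x$ is non-increasing. Define
$$
F(x,i)=E\Big[\mathbf 1\{Y_x\le i\}\prod_{j=Y_x}^{x-1}\delta_j\Big],\qquad\text{so that}\qquad T(x,i)=\frac{\beta F(x,i)}{1-\beta F(x,\infty)} .
$$
On passing from $x$ to $x+1$, the indicator cannot increase. The product either gains the factor $\delta_x$, or has $\delta_{Y_x}$ replaced by $\delta_x\le\delta_{Y_x}$. Hence $F(x,i)$ is non-increasing in $x$ for every $i\le\infty$, and Condition T follows. The cost requirement in Theorem 1(ii) is immediate. ∎

## 5. Closed-form Expressions and Computation of the $W$-indices

Let $\tau_x$ be the time that a new machine takes to reach $x$ under operation, failures included. Put
$$
\psi(x)=\frac1{E\beta^{\tau_x}},\qquad m(x)=\psi(x)\,E\sum_{t<\tau_x}\beta^tK(X_t).
$$
A policy that operates below $x$ satisfies $V^A(y,W)=\psi(y)V^A(0,W)-m(y)$ for $y\le x$. First-step analysis gives $\psi(0)=1$, $m(0)=0$ and
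$$
\beta p_x\psi(x+1)=(\lambda_x+\beta p_x)\psi(x)-\beta q_x,\qquad
\beta p_xm(x+1)=(\lambda_x+\beta p_x)m(x)+K(x).
$$

Define
$$
d(x)=\psi(x)-\beta P^1\psi(x)>0,\qquad a(x)=C(x)+m(x)-\beta P^1m(x).
$$
If $\min A=x$, the evaluation equation at $x$ shows that the cost from state $0$ is
$$
\Lambda_x(W)=\frac{W+a(x)}{d(x)}.
$$
Let $\Lambda_\infty$ be the cost from $0$ of never intervening. When $S=\mathbb N$, we have $\Lambda_x(W)\to\Lambda_\infty$, because $\tau_x\ge x$. When $S$ is finite, we write $\Lambda_{n+1}=\Lambda_\infty$.

The charge that equates $\Lambda_x$ and $\Lambda_{x+1}$ is
$$
\widehat W(x)=\frac{d(x)a(x+1)-d(x+1)a(x)}{d(x+1)-d(x)}, \tag{11}
$$
with $\widehat W(n)=d(n)\Lambda_\infty-a(n)$ in the finite case. Equating adjacent thresholds is a familiar way of obtaining a candidate index [4, 10]. Theorem 1 allows us to validate this candidate without examining any further marginal workloads.

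**Theorem 2 ($W$-Indices).** *Under the hypotheses of Theorem 1, the index $W(x)$ is strictly increasing in $x$ if and only if $d$ and $\widehat W$ are strictly increasing. In that case $W(x)=\widehat W(x)$ for every $x$.*

**Proof.** Suppose that $d$ and $\widehat W$ are strictly increasing. Then $\Lambda_{x+1}(W)-\Lambda_x(W)$ is a positive multiple of $\widehat W(x)-W$. Set $\widehat W(-1)=-\infty$. For $\widehat W(x-1)<W<\widehat W(x)$, the value $\Lambda_x(W)$ is strictly smaller than all the others, including $\Lambda_\infty$. So every optimal policy has $\min A=x$. In the finite case, for $W>\widehat W(n)$, the optimal policy is $A=\emptyset$.

Intervention in $x$ is thus optimal just below $\widehat W(x)$, and operation is optimal just above it. Theorem 1(b) gives $W(x)=\widehat W(x)$.

Conversely, suppose that the index is strictly increasing. At the charge $W(x)$, the policies $\{y\ge x\}$ and $\{y>x\}$ are both optimal, so $\Lambda_x=\Lambda_{x+1}$. Just below that charge, the first is optimal, while the second reaches $x$ and takes a strictly suboptimal action there. Hence $\Lambda_x<\Lambda_{x+1}$ just below $W(x)$. Comparing slopes gives $d(x)<d(x+1)$ whenever $x+1\in S$. The equality at $W(x)$ then gives $W(x)=\widehat W(x)$. ∎

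Non-monotone indices can be found with the greedy scheme of [10], in the form extended to all indexable bandits in [3, 6]. Memoryless repairs make each step inexpensive.

**Proposition 1.** *Let $S$ be finite and let the hypotheses of Theorem 1 hold. Start from $A=S$ and repeat the following step until $A$ is empty. Among the states $x\in A$ with $w^A(x)>0$, choose one for which the zero of $\Delta^A(x,\cdot)$ is smallest; record that zero and remove $x$.*

*The recorded values are the indices. For memoryless repair laws, the procedure takes $O(n^2)$ arithmetic operations.*

**Proof.** The initial policy is optimal for small charges by Lemma 2(a). Suppose that $A\ne\emptyset$ is optimal at some charge. The charges at which it is optimal form a closed interval with a finite right endpoint $W'$.

At some state $y$, the optimality inequality fails immediately above $W'$. Then $\Delta(y,W')=0$, and Theorem 1(c) gives $w^A(y)>0$. The inequality can therefore fail only if $y\in A$. All the zeros considered by the procedure are at least $W'$, so their minimum is $W'$. Any minimiser $x$ has $W(x)=W'$, and $A\setminus\{x\}$ is optimal at $W'$. Correctness follows by induction.

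For a memoryless law, the function $r=P^1V^A$ satisfies
$$
r(y+1)=(1-s_y)r(y)+s_yV^A(y).
$$
The same recursion computes $P^1\psi$ and $P^1m$, and thereby $V^A$ on $\{0,\dots,\min A\}$. Between consecutive intervention states $x<z$, back-substitution expresses $V^A(x+1),\dots,V^A(z-1)$, and then $r(z)$, as affine functions of $V^A(z)$. The evaluation equation at $z$ determines $V^A(z)$. States above $\max A$ are also handled by back-substitution. Each policy is thus evaluated, as an affine function of $W$, in $O(n)$ operations. ∎

## 6. Numerical Assessment

The examples below are small enough to be solved exactly.

### 6.1 A machine with non-monotone indices

Take $S=\{0,1,2,3\}$, $\beta=4/5$ and no failures. Let $p=(1/12,1,1,0)$, $K=(0,1,2,20)$ and $C=0$, and let $P^1(x,\cdot)$ be uniform on $\{0,\dots,x-1\}$. Corollary 1(a) applies, and Proposition 1 gives the following.

| Intervention set $A$ | State removed | Index |
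|---|---|---|
| $\{0,1,2,3\}$ | $0$ | $0$ |
| $\{1,2,3\}$ | $2$ | $400/29\approx13.79$ |
| $\{1,3\}$ | $1$ | $716/23\approx31.13$ |
| $\{3\}$ | $3$ | $839/15\approx55.93$ |

For instance, $A=\{1,2,3\}$ has $V^A=(5/16,\,5/4,\,13/8,\,37/20)\,W$. Hence
$$
\Delta^A(1,W)=1+\frac{W}{20},\qquad \Delta^A(2,W)=2-\frac{29W}{200}.
$$
This policy is optimal for $0\le W\le400/29$, yet $w^A(1)=-1/20$. The next optimal policy, $\{1,3\}$, is not a threshold policy.

The Gittins index of [14] equals $5K$ here and is strictly increasing, whereas $W(1)>W(2)$. So the two orderings need not coincide. The pure-deterioration formula of [14] gives $3.75$ and $4.375$ for states $1$ and $2$.

### 6.2 Limits of the indexability result

For fixed $\beta$, $\Delta(x,W)$ is continuous under uniform perturbations of the costs and transition laws. Non-indexability shown by strict inequalities therefore survives small perturbations. We use this to calculate with some wear probabilities equal to zero.

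The first example shows that Assumptions 1–3 alone are insufficient.

**Proposition 2.** *For every $\varepsilon\in(0,1/2]$, there is a non-indexable machine on $\mathbb N$ that satisfies Assumptions 1–3 and has $P^1(x,0)\ge1-2\varepsilon$ for all $x$. It has no failures, $C=0$, non-decreasing wear probabilities, and $P^1(x,y)$ strictly decreasing in $y<x$.*

**Proof.** Choose $\beta$ with $\beta^2\varepsilon>6(1-\beta)$, and put $e=\beta\varepsilon$. Let $K/(1-\beta)$ take the values $0,\ 1,\ 1+e/4,\ 1+e/2$ in states $0,\dots,3$, and increase strictly within $[3,4]$ afterwards. Let $p_0=p_1=p_2=0$, and $p_x=1$ for $x\ge3$.

Interventions in states $1$ and $2$ are perfect. From state $3$, they lead to $0,1$ with probabilities $1-\varepsilon,\varepsilon$. From every $x\ge4$, they lead to $0,1,2$ with probabilities $1-\varepsilon,\varepsilon/2,\varepsilon/2$.

For $1\le W\le1+e/4$, the optimal costs are $V(0)=0$, $V(1)=1$, $V(2)=W$, and $V(x)=W+e(1+W)/2$ for $x\ge4$. Therefore
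$$
\Delta(3,W)=(1-\beta)(1-e/2-W)+\beta e(W-1)/2 .
$$
This is negative at $W=1$. At $W=1+e/4$ it equals $e\,[\beta e-6(1-\beta)]/8>0$, so the machine is not indexable.

To finish, give $p_0,p_1,p_2$ a small common positive value. Then mix $P^1(x,\cdot)$, with a small weight, with the law proportional to $2^{-y}$ on $y<x$. ∎

**Comment.** This machine satisfies Assumptions 1 and 3–6 of [14]; its Gittins index is $K/(1-\beta)$. The remaining Assumption 2 of [14] asks certain probabilities of an imperfect outcome to be approximately zero, and here they are at most $2\varepsilon$. No fixed positive tolerance in that assumption therefore suffices for indexability.

The second example concerns the failure cost.

**Proposition 3.** *Corollary 1(a) becomes false if the right side of (10) is multiplied by any constant $c<1$, even with four states and $C=0$.*

**Proof.** Fix $B\in(\max\{c,0\},1)$ and $\eta\in(0,B/2)$. Since $1-2\eta>1-B$, we can choose $\theta>0$ such that
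$$
v^*=\frac{1-B}{1-2\eta-\eta/\theta}\in\Big(\frac1{1+\eta},\,1\Big).
$$
Let $S=\{0,1,2,3\}$, and let every intervention in a worn state remove exactly one level. This law is memoryless. Put
$$
K_r=(1-\beta)(0,1,1,1),\qquad q=(0,0,0,(1-\beta)\theta),\qquad p_1=p_2=0,
$$
and choose $p_0$ so that $\delta_0=1-\eta$. These are valid probabilities for $\beta$ near $1$.

Fix $v\in(1/(1+\eta),1)$, and take $W=(1-\beta\delta_0)v$. For $\beta$ near $1$, we have $W+\beta v>1$. The optimal costs are then $V(0)=\delta_0v$, $V(1)=v$ and $V(2)=1$.

In state $3$, intervening costs $W+\beta$, which tends to $\eta v+1$ as $\beta\to1$. Operating until failure costs
$$
\frac{1-\beta+q_3B+\beta q_3\delta_0v}{1-\beta+\beta q_3}\longrightarrow\frac{1+\theta B+\theta(1-\eta)v}{1+\theta}.
$$
The second cost minus the first tends to
$$
\frac{\theta}{1+\theta}\,(1-2\eta-\eta/\theta)\,(v-v^*).
$$
Choose one value of $v$ on each side of $v^*$, and fix $\beta$ sufficiently close to $1$. Operation in state $3$ is then strictly better at the smaller charge, and intervention at the larger one.

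Finally, make $p_1,p_2$ positive and $K_r$ strictly increasing by a small perturbation that keeps $\operatorname{osc}K_r=1-\beta$. The right side of (10) equals $\beta$, and $B>c\beta$. ∎

**Comment.** The extra cost requirement in Theorem 1(ii) cannot be omitted either. Take $S=\{0,\dots,4\}$, $\beta=4/5$, no failures, $p_1=p_2=p_3=1$, and
$$
K=(0,1,2,3,100),\qquad C=(0,0,0,100,100).
$$
Let interventions send $1,2,3,4$ to $0,1,1,2$, respectively. Condition T holds for every $p_0>0$, since $T(2,0)=0$ and $\varphi(2)/\varphi(1)\le\varphi(3)/\varphi(1)=\varphi(4)/\varphi(2)$.

For $p_0=0$ and $100\le W\le150$, we have $V(0)=0$, $V(1)=W$, $V(2)=1.8W$ and $V(4)=100+2.44W$. Thus $\Delta(3,W)=0.152W-17$, which passes from negative to positive on this interval. The machine is therefore not indexable for small $p_0>0$.

## 7. Conclusions

When the quality of an intervention depends on the state of wear, indexability can fail, however rare imperfect outcomes are. We have proved that it holds for machines that wear one state at a time and satisfy Assumptions 1–3, under either alternative of Theorem 1. The result covers memoryless repairs with arbitrary wear probabilities, and Kijima-type repairs under the additional conditions of Corollary 1(b). It needs neither threshold optimality nor positive marginal workloads away from indifference, and it leads to exact indices.

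Our conditions are sufficient, and we do not claim that they are necessary. Wear that jumps several states in one period, and the performance of the resulting index policy in the multi-machine system, lie outside these results.
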